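# Exact Solution of Monotonic Discounted Linear Programs with Two Variables per Inequality and Short Coefficients in $\tilde O(m\sqrt n)$ Bit Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two deterministic algorithms for minimizing $\sum x_i$ subject to $m$ constraints $x_i\ge\lambda x_j+\beta$ in $n$ variables, where each constraint has its own discounting factor $0<\lambda<1$.

The first algorithm assumes that the constraints can be written with integer coefficients of absolute value at most $W$. It finds an optimal basis and the exact optimal value in $m\sqrt n\cdot\mathrm{polylog}(mW)$ *bit* operations, and is weakly polynomial. Earlier exact algorithms use order $mn$ or more arithmetic operations, on numbers whose length grows linearly with $n$.

The second algorithm is strongly polynomial and accepts arbitrary real coefficients. It uses $O(m+n^5\log^2 n)$ arithmetic operations, which is linear when $m\ge n^5\log^2 n$.

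## 1 Introduction

The cost of solving a linear program exactly depends on the number of arithmetic operations and on the length of their operands. The theory of strongly polynomial algorithms concentrates on the first quantity. For network problems with integer data little is lost by this, because the numbers stay short. In problems with discounting they become long.

A basic example is the *MD2-linear program*. It minimizes $\sum x_i$ subject to monotonic discounted constraints $x_i\ge\lambda x_j+\beta$, $0<\lambda<1$, with each variable on the left of some constraint. Such programs describe one-player discounted payoff games, also called deterministic Markov decision processes.

Andersson and Vorobyov [1] solved them in $O(mn^2)$ operations when all discounting factors are equal. For different factors they obtained $O(mn^2\log m)$ by adapting an algorithm of Hochbaum and Naor [9]. Madani, Thorup and Zwick [14] lowered the first bound to $O(mn)$. For different factors there are randomized bounds of $mn+n^3$, due to Cohen and Megiddo [4], and $mn+n^{3/2}m^{3/4}$, due to Karczmarz [11], both up to logarithmic factors.

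All these bounds count an operation on long numbers as one step. Yet the system $x_i\ge\frac23x_{i+1}$ $(i<n)$, $x_n\ge\frac23x_n+\frac13$ already has the solution $x_i=(2/3)^{n-i}$, which occupies $\Theta(n^2)$ bits. Reducing the number of arithmetic operations does not by itself remove this obstacle, since even $m$ operations on such numbers cost order $mn$ bit operations.

Fast approximation, such as the interior-point method of [10] for lossy flows, does not remove it either. Two competing constraints may differ by $2^{-\Theta(n)}$ at the optimum. A method spending $O(m)$ time per bit of accuracy then needs order $mn$ time to separate them.

In this paper we go below this bound for short coefficients. Suppose that the constraints can be written with integers of absolute value at most $W$. Our main result, Theorem 5.2, is a deterministic algorithm that finds *all constraints tight at the optimum* in
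$$m\sqrt n\cdot\mathrm{polylog}(mW)$$
bit operations. The discounting factors may differ and may be as close to 1 as the encoding permits. An optimal basis and the exact optimal value follow within the same bound. For $W=m^{O(1)}$ and $m=n^{O(1)}$, our count of bit operations is smaller, by a factor of almost $\sqrt n$ or more, than the count of arithmetic operations in each of [1, 4, 11, 14]. The algorithm is not strongly polynomial, and we claim no improvement from it when $\log W$ is large.

The algorithm has two phases. It first computes about $\sqrt n$ digits of the solution, in nearly linear time per digit (Section 3). The constraints that still look tight split into clusters sharing few variables. Each cluster becomes exactly homogeneous after a translation, and homogeneous systems can be evaluated with long numbers at only a few vertices (Section 4). The second phase eliminates the interiors of the clusters and thereby passes from $k$ digits to $2k$ digits in time about $mn/k$ (Section 5). These steps get cheaper as the precision grows.

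In Section 6 we return to real coefficients and unit-cost arithmetic. Andersson and Vorobyov note that a feasible point can be found in $O(m)$ time, and ask how far the gap to optimization can be narrowed. We close it for systems with many constraints, by a strongly polynomial $O(m+n^5\log^2n)$ algorithm (Theorem 6.2). This is faster than their bound for different factors when $m/(n^3\log n)\to\infty$.

**Relation to Shortest Paths.** Karczmarz, Nadara and Sokołowski [12] studied the problem of long operands for shortest paths with rational weights. From their work we take the idea of grouping near-ties into clusters of small diameter, in which small denominators force exact relations. Section 3 adapts the scaling scheme of Bernstein, Nanongkai and Wulff-Nilsen [3] for negative weights, in the deterministic form of Li [13] and of Haeupler, Jiang and Saranurak [7]. In particular, Proposition 3.1 is a variant of Li's padded decomposition. The discount-specific arguments and the elimination procedure are proved here in full.

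## 2 Preliminaries

We represent a constraint $x_u\ge\lambda_ex_v+\beta_e$ by an edge $e=(u,v)$. Loops and parallel edges are allowed. A system is *full* if every vertex has an outgoing edge, so that $m\ge n$. We write $V(F)$ for the set of endpoints of an edge set $F$, and $\|\cdot\|$ for the maximum norm. As in [1], minimizing $\sum x_i$ amounts to the following problem.

**MD2-Least Element Problem (MD2-LEP).**

*Given:* a full system of MD2-constraints.

*Find:* its least feasible vector $x^*$. □

Put $(Tx)_u=\max_{e=(u,v)}(\lambda_ex_v+\beta_e)$. This map is a monotone contraction, and $x$ is feasible iff $x\ge Tx$. Iterating $T$ shows that $x^*$ is its unique fixed point.

The *slack* of $e$ is $s_e=x^*_u-\lambda_ex^*_v-\beta_e\ge0$, and $e$ is *tight* if $s_e=0$. Every vertex has a tight outgoing edge. Choosing one for each vertex gives an *optimal basis*, whose equalities determine $x^*$.

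### 2.1 Short Coefficients

In Sections 3–5, the input numbers $\lambda_e,\beta_e$ are fractions with a common denominator $\omega_e\le W$ and numerators of absolute value at most $W$. We enlarge $W$ to a power of two with $W\ge\max(16,2m)$, and put $L=\log_2W$. Then $1/W\le\lambda_e\le1-1/W$. Also $|\beta_e|/(1-\lambda_e)\le W$, whence $\|x^*\|\le W$.

A *digit* consists of $L$ bits. Time means bit operations on a random access machine, and $\tilde O$ hides a fixed power of $L$. All precision parameters below are at most $W^{O(1)}$.

Arithmetic, greatest common divisors and continued fraction expansions of $k$-digit numbers take $\tilde O(k)$ time [6, 16]. Hence a composition of $k$ maps $z\mapsto\lambda_ez+\beta_e$, or their inverses, can be computed in $\tilde O(k)$ time by balanced multiplication.

In auxiliary systems we also allow $\lambda_e=0$. A full system is *$W$-discounted* if all its factors lie in $[0,1-1/W]$.

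**Proposition 2.1**

1. *In a $W$-discounted system, $\|x-x^*\|\le W\|Tx-x\|$ for all $x$. If each coefficient changes by at most $\varepsilon$ and the system remains $W$-discounted, then $x^*$ moves by at most $W\varepsilon(1+\|x^*\|)$.*
2. *In the input system, every nonzero slack is at least $W^{-n-1}$.*

**Proof.** 1. We have $\|x-x^*\|\le\|x-Tx\|+(1-1/W)\|x-x^*\|$. For the second claim, apply this to the old solution and the new system.

2. Multiply each equality of an optimal basis by its $\omega_e$. The determinant of the resulting integer matrix has a factor $\omega_e$ for each edge outside the cycles of the basis. It has a factor $\prod\omega_e-\prod\omega_e\lambda_e$ for each cycle. So it is a positive integer not exceeding $W^n$, and the claim follows from Cramer's rule. □

**Definition 2.2** *A set $H$ of input edges is* $k$-tight *if it contains every tight edge and $s_e\le W^{-k}$ for all $e\in H$.* □

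Thus an $(n+2)$-tight set consists of exactly the tight edges.

## 3 Approximate Pull-Downs

This section supplies an approximation routine with nearly linear cost per digit. We begin with a graph decomposition. Given positive edge lengths and $\rho>0$, call a walk *short* if it is a single edge or has length at most $\rho$.

**Proposition 3.1** *Let $0<\varepsilon\le1/2$, and let $F$ be an edge set with $|F|\le(1+\varepsilon)^J$. With $O(|F|\log(2|F|))$ operations we can find pieces $F_1,\dots,F_q\subseteq F$ such that:*

1. *$\sum|F_i|\le(1+2\varepsilon)|F|$;*
2. *every short walk in $F$ is a concatenation $P_1\cdots P_q$, where $P_i$ is a possibly empty walk in $F_i$;*
3. *each piece is a single edge, or has at most $\frac34|F|$ edges, or is a* core*, meaning that all its vertices are within distance $(J+2)\rho$ in $F$ both from and to one vertex.*

**Proof.** Make each edge longer than $\rho$ a piece, and let $R$ be the set of remaining edges. Repeat the following step.

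If no vertex has both an incoming and an outgoing edge in $R$, make each edge of $R$ a piece and stop. Otherwise choose such a vertex $o$. Let $B_j^+$ consist of the edges of $R$ whose tails are within distance $j\rho$ from $o$ in $R$. Let $B_j^-$ consist of those whose heads are within distance $j\rho$ to $o$. For each sign, search for the least $j\ge0$ with
$$|B^\pm_{j+1}|\le(1+\varepsilon)|B^\pm_j|.$$
Since $B_0^\pm\ne\emptyset$, we have $j\le J$. Run the two Dijkstra searches alternately, one edge at a time.

As soon as a search finishes with $|B^\pm_{j+1}|\le\frac34|F|$, output $B^\pm_{j+1}$ and delete $B_j^\pm$ from $R$. The work and the overlap are charged to the deleted edges. A short walk that enters $B_j^+$ stays in $B^+_{j+1}$ from then on. We therefore place an out-ball after all pieces produced later, and symmetrically an in-ball before them.

Suppose instead that both searches finish with more than $\frac34|F|$ edges, at indices $j$ and $j'$. Then $B_j^+$ and $B_{j'}^-$ each have more than $|F|/2$ edges. Output, in this order,
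$$R\setminus B_j^+,\qquad B^+_{j+1}\cap B^-_{j'+1},\qquad B^+_{j+1}\setminus B^-_{j'},$$
and stop. The outer two pieces have fewer than $|F|/2$ edges, the middle one is a core, and their total size is at most $(1+2\varepsilon)|R|$. To decompose a short walk, cut it before its first edge in $B_j^+$, and cut the remaining part after its last edge in $B^-_{j'}$. □

Suppose $x$ is feasible and $\|x-x^*\|\le\Theta$. Put $c_e=(x_u-\lambda_ex_v-\beta_e)/\Theta\ge0$. The normalized distance $g=(x-x^*)/\Theta$ satisfies
$$0\le g\le1,\qquad g_u=\min_{e=(u,v)}(c_e+\lambda_eg_v).\tag{1}$$
The next proposition gives a vector $p$ such that $x-\Theta p$ is feasible and within $\Theta/2$ of $x^*$.

**Proposition 3.2** *Let (1) hold on a graph with $m'\le W^2$ edges, where $c_e\ge0$ and $\lambda_e\in[0,1-1/W]$ are dyadic numbers of $O(1)$ digits. In $\tilde O(m')$ time we can find a dyadic vector $p$, with $O(1)$-digit entries, such that $p\ge g-1/2$ and $p_u\le c_e+\lambda_ep_v$ for all edges.*

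**Proof.** Put $\delta_e=1-\lambda_e$, and give $e$ the length $\ell_e=c_e+\delta_e\ge1/W$. By (1), $g_u-g_v\le\ell_e$.

We work on the grid of multiples of $h=W^{-5}$. An *$\eta$-potential* for an edge set $F$ is a grid vector $a$ on $V(F)$ with $g\le a\le1$ and
$$a_u\le c_e+\eta\ell_e+\lambda_ea_v\qquad(e=(u,v)\in F).\tag{2}$$
If $a$ is a $\frac13$-potential for all edges, then $p=(3a-1)/4$ has the required properties.

*The recursion.* Set $D=7L$, $\varepsilon=1/D$, $J=2LD$ and $\eta_i=\frac13-\frac i{6D}$. A call at depth $i$ receives $F$ and a power of two $\Delta\le1$ such that $g$ varies by at most $\Delta$ on $V(F)$. It returns an $\eta_i$-potential. The initial call has all edges and $\Delta=1$.

For a single edge $(u,v)$ with $u\ne v$, take $a_v=1$ and $a_u=\min(1,c_e+\lambda_e)$. For a loop, take $a_u=\min(1,c_e/\delta_e)$. In both cases round up to the grid.

Otherwise apply Proposition 3.1 with $\rho=\Delta/(4(J+2))$. On a core, $g$ varies by at most $\Delta/2$. Recurse with $\Delta/2$ on cores and with $\Delta$ on the other pieces. This gives an $\eta$-potential $a^j$ for each $F_j$, where $\eta=\eta_{i+1}$.

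Once $\Delta=1/W$, all pieces are single edges. The depth is therefore at most $\log_{4/3}W^2+L+1\le D$. Consequently $\eta\ge1/6$, and each level of the recursion has $O(m')$ edges in total.

*Trials.* Let $f_e(z)$ be $c_e+\eta\ell_e+\lambda_ez$ rounded up to the grid. For a multiple $\zeta\in[0,1]$ of $\Delta$, the *trial* $\zeta$ starts from
$$y^0_u=\min\bigl(\zeta,\ \min\{a^j_u:u\in V(F_j)\}\bigr)$$
and performs $N=480L(J+2)+2$ rounds. A round treats $F_q,\dots,F_1$ in turn. In each piece it applies the updates $y_u\leftarrow\min(y_u,f_e(y_v))$ until nothing changes.

On the grid, $f_e$ is nondecreasing and 1-Lipschitz. Since $y\le a^j$, every $e\in F_j$ satisfies
$$a^j_u-f_e(y_v)\le f_e(a^j_v)-f_e(y_v)\le a^j_v-y_v.$$
Hence one Dijkstra search, in decreasing order of $a^j_v-y_v$, treats the piece. A trial thus takes $\tilde O(|F|)$ time. By Proposition 3.1, each round propagates values along every short walk. The trial *succeeds* if its final vector $y$ satisfies (2) with $\eta_i$.

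*Claim: the trial succeeds if $\zeta\le\min g+2\Delta$.* Here and below, extrema of $g$ are over $V(F)$.

The vector $\bar g=g-\max(0,\max g-\zeta)$ satisfies $\bar g_u\le c_e+\lambda_e\bar g_v$ on $F$. Let $y^\infty$ be the unique solution of
$$y^\infty_u=\min\Bigl(y^0_u,\ \min_{e=(u,v)\in F}(c_e+\eta\ell_e+\lambda_ey^\infty_v)\Bigr).$$
Monotonicity and the assumption on $\zeta$ give
$$\bar g\le y^\infty\le y\le y^0\le\bar g+2\Delta.$$
Put $z=y^\infty-\bar g$. An edge attaining the minimum for $y_u^\infty$ has $z_u\ge\eta\ell_e+\lambda_ez_v$, and therefore
$$\eta\ell_e\le z_u-z_v+2\Delta\delta_e.\tag{3}$$

From any $u$, follow such edges until the current vertex $w$ has $y^\infty_w=y^0_w$, or until the sum of the $\delta_e$ exceeds $4L$. Summing (3) shows that this walk, without its last edge, has length at most $12\Delta(1+4L)\le60L\Delta$. A greedy division therefore splits the whole walk into at most $N$ short walks.

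Propagation along the walk multiplies the error $y^0_w-y^\infty_w$ by the product of the discounting factors. Either this error is zero, or it is at most 2 and the product is at most $\exp(-4L)\le W^{-4}$. Rounding adds at most $hW$. Thus
$$y_u\le y_u^\infty+3W^{-4}.$$
Now $y^\infty\le y$ satisfies (2) with $\eta$, and $3W^{-4}\le\ell_e/(6D)$. The claim follows.

*Choosing a trial.* If trial 1 succeeds, return its vector. Otherwise, since trial 0 succeeds, bisection finds a successful $\zeta$ such that $\zeta+\Delta$ fails, and we return the vector of trial $\zeta$. By the claim, $\zeta>\min g+\Delta\ge\max g$. In both cases $y^0\ge g$, and the updates preserve $y\ge g$. So the returned vector is an $\eta_i$-potential. Each call uses $O(L)$ trials. □

**Corollary 3.3** *Consider a $W$-discounted system with $m'\le W^2$ constraints, $O(k)$-digit rational coefficients, and $\|x^*\|\le2W$. Then $x^*$ can be approximated within $W^{-k}$ in $\tilde O(m'k)$ time.*

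**Proof.** Scale so that $\|x^*\|\le1$. We obtain error $2^{-b}$ by recursive iterative refinement.

Discard the constraints with $\beta_e<-2$, which cannot be tight. The others have $|\beta_e|\le2$. Round their coefficients down to multiples of $2^{-b-2}/W$. By Proposition 2.1, the new solution $x'$ is within $2^{-b-1}$ of $x^*$.

If $b\le4$, start from the feasible constant vector $2W$ and apply Proposition 3.2 $O(L)$ times.

Otherwise put $b'=\lceil b/2\rceil+1$. A recursive call with parameter $b'$, on the system for $x'/2$, gives $\tilde x$ with $\|\tilde x-x'\|\le2^{1-b'}$. Substitute $x=\tilde x+2^{1-b'}z$ and make a second call on the system for $z$. The remaining error is at most $2^{1-2b'}\le2^{-b-1}$.

A call with parameter $b$ passes $O(b+L)$-bit numbers to its two children, and $b'-3\le(b-3)/2$. The total time is therefore $\tilde O(m'b)$. □

## 4 Nearly Tight Constraints

Using Corollary 3.3 up to $k=n+2$ would cost $\tilde O(mn)$. To stop earlier, we use the structure of $k$-tight sets. We first partition them by standard ball growing [2], ignoring edge directions.

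**Proposition 4.1** *Let $H$ be an edge set on $n'\le W$ vertices, and let $r\ge1$ be an integer. In $\tilde O(|H|)$ time we can partition $H$ into* clusters*, each with a spanning tree of depth at most $rL+1$. Call a vertex a* terminal *if it belongs to more than one cluster. There are at most $2n'/r$ pairs of a terminal and a cluster containing it.*

**Proof.** Grow breadth-first vertex balls $B_0,B_1,\dots$ around an endpoint of a remaining edge. Stop at the first $j$ with $|B_{j+1}|\le(1+1/r)|B_j|$. Then $j\le rL$. The remaining edges meeting $B_j$ form a cluster. Delete $B_j$ and repeat.

The sets $B_{j+1}\setminus B_j$ have total size at most $n'/r$. A vertex in $\mu\ge2$ clusters lies in at least $\mu-1\ge\mu/2$ of these sets. □

At sufficient precision, the constraints of a cluster can all be made equalities at once.

**Proposition 4.2** *Let $C$ be a cluster of a $k$-tight set $H$, with a spanning tree of depth at most $d$, where $k\ge7d+5$. There is a vector $\hat x$ on $V(C)$ that satisfies every constraint of $C$ with equality and has $|\hat x_u-x^*_u|\le W^k$. After $\tilde O(n+d)$ preprocessing, each $\hat x_u$ can be computed, as a fraction of $O(d)$ digits, in $\tilde O(d)$ time.*

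**Proof.** Let $o$ be the root of the tree, and put $z^*=x^*_o$. Read as equalities, the tree edges express each $x_u$ in terms of $z=x_o$:
$$A_u(z)=(Q_uz+R_u)/P_u,$$
where $P_u,Q_u,R_u$ are integers and $1\le P_u,Q_u\le W^d$. Each tree edge adds an error of at most $W^{-k}$ and magnifies errors by at most $W$. Hence $|A_u(z^*)-x_u^*|\le2W^{d-k}$.

Put $Z=W^{2d+1}$. For $e=(u,v)\in C$, write
$$\omega_eP_uP_v\bigl(A_u(z)-\lambda_eA_v(z)-\beta_e\bigr)=p_ez+q_e.$$
Here $p_e,q_e$ are integers, $|p_e|\le Z$, and
$$|p_ez^*+q_e|\le5ZW^{d-k}\le1/(WZ^2).\tag{4}$$

Choose an edge of $H$ out of each vertex, and let $\tilde z$ be the value of $x_o$ in the resulting system of equalities. It is determined by a path and a cycle, so it can be computed in $\tilde O(n)$ time. Proposition 2.1 gives $|\tilde z-z^*|\le W^{1-k}\le1/(WZ^2)$. Let $\hat z$ be the last continued fraction convergent of $\tilde z$ with denominator at most $Z$.

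If $p_e=0$, then (4) forces $q_e=0$. Otherwise $-q_e/p_e$ is at distance less than $1/(2Z^2)$ from $\tilde z$. Legendre's theorem [8, Theorem 184] says that a fraction $a/b$ at distance less than $1/(2b^2)$ from a number is one of its convergents. So $-q_e/p_e$ is a convergent of $\tilde z$. Later convergents are closer, and distinct fractions with denominators at most $Z$ differ by at least $1/Z^2$. Hence $-q_e/p_e=\hat z$.

Thus $\hat x_u=A_u(\hat z)$ satisfies all the equalities. Finally, $|\hat z-z^*|\le2$ gives $|\hat x_u-x^*_u|\le2W^d+1\le W^k$. □

In the variables $y=x-\hat x$, the constraints of $C$ read $y_u\ge\lambda_ey_v$. We next show how to evaluate such homogeneous systems.

Consider a graph whose edges carry input discounting factors, and whose *sinks* (vertices without outgoing edges) have given values. The *extension* of these values is the unique vector with
$$y_u=\max_{e=(u,v)}\lambda_ey_v$$
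at all other vertices. Equivalently, $y_u$ is the best value of a maximal walk from $u$. A walk to a sink is worth the sink's value times the product of its factors, and an infinite walk is worth 0. Changing the sink values by at most $\varepsilon$ changes the extension by at most $\varepsilon$.

**Proposition 4.3** *Let $K\ge3$. Suppose the graph has $m'$ edges and at most $W$ vertices, and the sink values are $O(K)$-digit rationals of absolute value at most $W^K$. Let $t$ vertices, including all sinks, be marked. In $\tilde O(m'+tK)$ time we can find:*

1. *$y_u$ within $W^{-K}$, for every marked $u$;*
2. *a set containing all edges with $y_u-\lambda_ey_v\le W^{-4K}$, and only edges with $y_u-\lambda_ey_v\le W^{-K}$.*

**Proof.** The signs are found by graph search. We have $y_u>0$ iff $u$ reaches a positive sink. We have $y_u<0$ iff $u$ reaches no cycle and only negative sinks.

Put $w=|y|$, and let $E'$ consist of the edges whose ends are both positive or both negative. At a positive non-sink, $w_u$ is the maximum of $\lambda_ew_v$ over its edges in $E'$. At a negative non-sink it is the minimum. For $e\in E'$, let
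$$\sigma_e=|\ln(w_u/(\lambda_ew_v))|.$$
A *$q$-filter* is a subset of $E'$ that contains all edges with $\sigma_e\le W^{-q-2}$ and only edges with $\sigma_e\le W^{-q}$. We construct a $2K$-filter.

*The first filter.* Let $q=\min(4L,2K)$. Compute $w$ in floating point with $O(q)$ digits, by Dijkstra's algorithm on the positive vertices and in reverse topological order on the negative ones. Simple paths have fewer than $W$ edges, so the errors in $\ln w_u$ can be kept below $W^{-q-4}$. This gives a $q$-filter in $\tilde O(m')$ time.

*Refining a filter.* Let $F$ be a $q$-filter with $4L\le q<2K$, and put $q'=\min(2q,2K)$. Since $F$ contains all edges with $\sigma_e=0$, the recurrences for $w$ remain valid on $F$. Moreover, $F$ is acyclic. Indeed, a directed cycle would consist of positive vertices, and on it $\sum\sigma_e=\sum\ln(1/\lambda_e)$, whereas $\sigma_e<1/W\le\ln(1/\lambda_e)$.

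Apply Proposition 4.1 to $F$ with $r=\lfloor q/(4L)\rfloor$. The depth $d=rL+1$ satisfies $2d+2<q$. In each cluster $C$, define $\alpha^C$ to be 1 at the root and to satisfy $\alpha^C_u=\lambda_e\alpha^C_v$ on tree edges.

For any other edge of $C$, the number $\alpha^C_u/(\lambda_e\alpha^C_v)$ is a ratio of positive integers not exceeding $W^{2d+1}$. Its logarithm is a signed sum of at most $W$ values $\sigma_e$, so its absolute value is at most $W^{1-q}<W^{-2d-1}$. The ratio must therefore be 1. Hence, inside $C$, the recurrence for $w_u/\alpha_u^C$ only takes maxima or minima and involves no arithmetic.

Call terminals and marked vertices *special*. For a special vertex $u$ we store $w_u$ in floating point with $O(q)$ digits. For each cluster $C$ containing $u$, we insert the *key* $w_u/\alpha^C_u$ into a balanced search tree for $C$. Every other vertex holds only a pointer to a key. Keys already in a tree are compared by rank in $\tilde O(1)$ time.

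Process $F$ in reverse topological order. A non-special vertex copies the best pointer among its successors. A special non-sink $u$ selects the best successor key in each cluster where it has outgoing edges, multiplies it by $\alpha_u^C$, and takes the best result.

There are $O(m'/r+t)$ keys. Each costs $\tilde O(q)$ time, including the computation of $\alpha^C_u$ along its tree path. The total is $\tilde O(m'+tq)$. With $O(q)$ digits, all logarithmic errors stay below $W^{-q'-4}$.

Now cut the sorted keys of each cluster into blocks, wherever two consecutive keys have ratio greater than $1+2W^{-q'-2}$. Keep the edges whose two keys lie in the same block. Every edge with $\sigma_e\le W^{-q'-2}$ is kept. A block has at most $W$ keys, so every kept edge has
$$\sigma_e\le2W^{-q'-1}+2W^{-q'-4}\le W^{-q'}.$$
We have obtained a $q'$-filter.

*The output.* After $O(\log K)$ refinements we have a $2K$-filter. The values computed with it give part 1.

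For part 2, put $M_e=\max(w_u,\lambda_ew_v)\le W^K$. The first computation of $w$ estimates every $M_e$ within a factor of 2. Output the $2K$-filter together with all edges whose estimate is at most $W^{-K}/4$.

The slack $y_u-\lambda_ey_v$ equals $M_e(1-\exp(-\sigma_e))$ on $E'$, and lies in $[M_e,2M_e]$ outside $E'$. So every output edge has slack at most $W^{-K}$. Conversely, let an edge have slack at most $W^{-4K}$ and an estimate above $W^{-K}/4$. Then $M_e>W^{-K}/8$, so $e\in E'$ and $\sigma_e\le16W^{-3K}\le W^{-2K-2}$. This edge is in the filter. □

## 5 Exact Solution for Short Coefficients

We can now double the precision while solving only for the terminals.

**Proposition 5.1** *If $20L\le k\le n+1$, then a $k$-tight set $H$ can be turned into a $2k$-tight set in $\tilde O(mn/k)$ time.*

**Proof.** Apply Proposition 4.1 to $H$ with $r=\lfloor k/(10L)\rfloor\ge2$. The depth $d=rL+1$ satisfies $7d+5\le k$, so Proposition 4.2 provides a vector $\hat x^C$ for every cluster $C$. Let $t\le2n/r$ be the number of terminal–cluster pairs. Note that $t\le n$ and $tk=\tilde O(n)$. Put $K=2k+1$.

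A cluster without terminals contains a tight edge out of each of its vertices. These edges determine $x^*$ on it, so $\hat x^C=x^*$ there and all its edges are tight. We keep such clusters without further computation. For each of the other clusters, of which there are at most $t$, we compute $\hat x^C$ at the terminals. This takes $\tilde O(tn)$ time.

*The graph of a cluster.* Form $G_C$ from $C$ by splitting each terminal $u$ into $u^{\rm out}$, which takes its outgoing edges, and $u^{\rm in}$, which takes its incoming edges. Omit copies without edges. Every non-terminal has a tight outgoing edge in its cluster, so the sinks of $G_C$ are exactly the in-copies.

Let $y^C$ be the extension of the sink values $x_v^*-\hat x_v^C$. For $e=(u,v)\in C$ we have
$$s_e=(x_u^*-\hat x_u^C)-\lambda_e(x_v^*-\hat x_v^C).$$
By uniqueness of the extension, $y^C=x^*-\hat x^C$ at the non-terminals. At an out-copy, define the *gap*
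$$\gamma_u^C=x_u^*-\hat x_u^C-y^C(u^{\rm out}).$$
This is the least slack of an edge of $C$ leaving $u$. Thus all gaps are nonnegative, and every terminal has gap zero in some cluster. For any $e\in C$, the slack $s_e$ is its slack under $y^C$ in $G_C$, plus the gap of its tail if the tail is a terminal.

*The system on the terminals.* If $u^{\rm out}$ reaches $v^{\rm in}$ in $G_C$, let $\Gamma^+_{uv}$ and $\Gamma^-_{uv}$ be the supremum and infimum of the products of factors over the connecting walks. Form the constraints
$$x_u-\hat x_u^C\ \ge\ \Gamma^\pm_{uv}\,(x_v-\hat x_v^C).\tag{5}$$
If $u^{\rm out}$ reaches a cycle, add $x_u-\hat x_u^C\ge0$.

By the description of extensions through walks, the largest right-hand side for $u$ and $C$, evaluated at $x^*$, is $y^C(u^{\rm out})$. The properties of the gaps now show that the restriction of $x^*$ to the terminals is the fixed point of the system formed by all clusters together. This system is $W$-discounted and has at most $2t^2+t\le W^2$ constraints.

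To compute its coefficients, restrict $G_C$ to the vertices that reach $v^{\rm in}$, and mark the terminal copies. The extension of the sink value $1$ gives $\Gamma^+_{uv}$ for all $u$. The extension of $-1$ gives $-\Gamma^-_{uv}$. By Proposition 4.3 with parameter $7K$, all these numbers are found within $W^{-7K}$ in total time $\tilde O(t(m+tk))$. Truncate the approximations to $[0,1-1/W]$.

Since $|\hat x^C_v|\le W^K$, the coefficients of (5) have errors at most $W^{-6K}$. By Proposition 2.1, the solution moves by at most $W^{-5K}/2$. Corollary 3.3 therefore gives, in $\tilde O(t^2k)$ time, values $\tilde x_v$ with
$$|\tilde x_v-x_v^*|\le W^{-5K}\qquad\text{for all terminals }v.$$

*Selecting the edges.* Apply Proposition 4.3 with parameter $K$ to each $G_C$, with sink values $\tilde x_v-\hat x_v^C$ and all terminal copies marked. Slacks under this extension differ from those under $y^C$ by at most $2W^{-5K}$. The marked values give all gaps within $2W^{-K}$. Keep the edges returned by the proposition, except those whose tail is a terminal with computed gap greater than $2W^{-K}$.

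For a tight edge, the slack under $y^C$ is zero, and so is the gap of its tail if the tail is a terminal. Hence it is kept. Every kept edge has
$$s_e\le W^{-K}+2W^{-5K}+4W^{-K}\le W^{-2k}.$$
So the kept edges form a $2k$-tight set. The total time is $\tilde O(m+tm+t^2k)=\tilde O(mn/k)$. □

**Algorithm 1:** Solves MD2-LEP with short coefficients.
**Input:** A full MD2-system as in Section 2.1.
**Output:** The set of tight constraints.

(1) $k\leftarrow\max(\lceil\sqrt n\rceil,20L)$
(2) compute $\tilde x$ with $\|\tilde x-x^*\|\le W^{-k-1}$, by Corollary 3.3
(3) $H\leftarrow\{e=(u,v):\ \tilde x_u-\lambda_e\tilde x_v-\beta_e\le2W^{-k-1}\}$
(4) **while** $k\le n+1$
(5)  replace $H$ by a $2k$-tight set, by Proposition 5.1
(6)  $k\leftarrow2k$
(7) **return** $H$

**Theorem 5.2** *Let a full MD2-system be given with integer coefficients of absolute value at most $W$. Algorithm 1 deterministically finds all its tight constraints, and hence an optimal basis, in $m\sqrt n\cdot\mathrm{polylog}(mW)$ bit operations.*

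**Proof.** Lines 1–3 take $\tilde O(m\sqrt n)$ time. They evaluate each slack within $2W^{-k-1}$, so $H$ is $k$-tight. Each of the $O(\log n)$ iterations takes $\tilde O(mn/k)$ time, with $k\ge\sqrt n$. At the end $k\ge n+2$, and Proposition 2.1 shows that $H$ is the set of tight edges. □

**Corollary 5.3** *Under the same assumptions, the exact optimal value $\sum x_u^*$, or any one coordinate of $x^*$, can be computed in $\tilde O(n)$ further time. All of $x^*$ can be written out as fractions in total time $\tilde O(m\sqrt n+n^2)$.*

**Proof.** A coordinate is determined by a path and a cycle of the basis. For the sum, compute the value of one vertex on each cycle and delete its outgoing edge. This leaves rooted trees.

In a tree with $j$ edges, the sum of the non-root values is an affine function of the root's value. Its coefficients have $O(j)$ digits in lowest terms. If $j\ge2$, split the tree at a vertex into two subtrees with at most $2j/3$ edges each. Compute their functions recursively, and combine them using the affine map along the path from the splitting vertex to the root. This takes $\tilde O(j)$ time. Finally, add the contributions of the trees and their roots in a balanced order. □

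By the example in the introduction, the bound for writing out $x^*$ is optimal up to logarithmic factors when $m\le n^{3/2}$ and $W=n^{O(1)}$.

## 6 Real Coefficients and Many Constraints

In this section the coefficients are arbitrary reals, and we count arithmetic operations and comparisons. We use the result of [1, Theorem 4.1] that MD2-LEP with $n$ variables and $m'$ constraints can be solved in $O(m'n^2\log m')$ operations.

We discard constraints by the pairing method of Dyer [5] and Megiddo [15]. That method must locate the optimum relative to a median. We show that this can be done for at least one variable by solving two small systems.

A *bundle* is the set of all edges with a given tail and head. To *prepare* a vertex $v$, scan each bundle with head $v$ and match its constraints in pairs, leaving at most one unmatched. If two constraints about to be matched have equal factors, discard the weaker one instead.

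Call $v$ *open* if at least one pair is formed. The right-hand sides of each pair agree at one value of $x_v$. For open $v$, let $\xi_v$ be the median of these crossing points. In each bundle $(u,v)$, record a constraint whose right-hand side at $\xi_v$ is largest, and let $\phi_{uv}$ be that value. If $v$ is not open, each bundle with head $v$ is a single constraint.

Let $\bar\lambda<1$ be the largest discounting factor. We define two systems with $O(n^2)$ constraints. Both contain all constraints whose heads are not open. In addition, for every open $v$:

- $S^-$ contains the recorded constraint of each bundle $(u,v)$;
- $S^+$ contains $x_u\ge\phi_{uv}+\bar\lambda(x_v-\xi_v)$ for each bundle $(u,v)$, and the bound $x_v\ge\xi_v$, written as a loop.

Let $x^-$ and $x^+$ be their least elements.

**Proposition 6.1** *We have $x^-\le x^*\le x^+$. If there are open vertices, then one of them satisfies $x_v^-\ge\xi_v$ or $x_v^+=\xi_v$.*

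**Proof.** The system $S^-$ is a subsystem of the current one. Every solution of $S^+$ is feasible for the current system, since for $x_v\ge\xi_v$ the line of slope $\bar\lambda$ dominates its whole bundle. This proves the inequalities.

Suppose that $x_v^-<\xi_v<x_v^+$ for all open $v$. Let $S^0$ be $S^-\cup S^+$ without the added bounds. At $x^-$, each recorded constraint dominates the corresponding line of slope $\bar\lambda$, so $x^-$ is a fixed point for $S^0$. At $x^+$ the domination is reversed and no added bound is tight, so $x^+$ is also a fixed point for $S^0$. Uniqueness gives $x^-=x^+$, a contradiction. □

### 6.1 Algorithm 2

Prepare all vertices. While some vertex is open, perform steps **(i)**–**(iii)**.

**(i)** Solve $S^-$ and $S^+$. Proposition 6.1 identifies an open $v$ and one of the inequalities $x_v^*\ge\xi_v$, $x_v^*\le\xi_v$ as true.

**(ii)** In the first case, discard the constraint with the smaller factor from every pair of $v$ whose crossing point is at most $\xi_v$. In the second case, discard the constraint with the larger factor from every pair whose crossing point is at least $\xi_v$.

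**(iii)** Prepare $v$ again, retaining the data of all other vertices.

When no vertex is open, at most $n^2$ constraints remain. Solve this system.

**Theorem 6.2** *Algorithm 2 is deterministic and strongly polynomial. It solves MD2-LEP with arbitrary real coefficients in $O(m+n^5\log^2n)$ operations.*

**Proof.** At $x^*$, each discarded constraint is dominated by its partner. So $x^*$ remains the fixed point throughout.

Define the *excess* of $v$ as the number of edges with head $v$ minus the number of their bundles. After preparation, it is at most twice the number of pairs. Step (ii) removes a constraint from at least half of the pairs, and so reduces the excess by at least a quarter. There are therefore $O(n\log m)$ iterations.

With linear-time median selection, preparing $v$ costs $O(n)$ plus a constant times its excess. The excesses decrease geometrically, so all preparations and deletions cost $O(m+n^2\log m)$. Each execution of step (i) costs $O(n^4\log n)$.

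The total is $O(m+n^5\log n\log m)$. If $m\le n^6$, then $\log m=O(\log n)$. Otherwise the second term is $O(m)$. Finally, each coefficient of $S^\pm$ is obtained from the input by a constant number of operations, so for rational input the numbers keep polynomial length. □

## 7 Applications

In a one-player discounted payoff game, a move from $u$ to $v$ pays $\beta_e$ and multiplies all later payments by $\lambda_e$. The values of the game form the vector $x^*$. A positional strategy is optimal from every vertex exactly when it uses only tight edges.

**Theorem 7.1** *Consider a discounted payoff game with $n$ vertices and $m$ moves, whose payments and discounting factors have numerators and denominators of absolute value at most $W$. In $m\sqrt n\cdot\mathrm{polylog}(mW)$ bit operations one can deterministically:*

1. *find all optimal moves, if the game has one player;*
2. *find a best response to a positional strategy, or decide whether a pair of positional strategies is optimal, if it has two players.*

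**Proof.** Clearing denominators replaces $W$ by $W^2$, so part 1 is Theorem 5.2. Fixing one player's strategy leaves a one-player game, in which we negate the payments if the remaining player minimizes. A pair of strategies is optimal iff each is a best response to the other. □

## 8 Conclusions

For short coefficients, an MD2-linear program can be solved exactly in $\tilde O(m\sqrt n)$ bit operations. On sparse instances this is less than the length of the solution vector. For real coefficients and $m\ge n^5\log^2n$, optimization takes $O(m)$ arithmetic operations, the same as finding a feasible point.

We do not know whether an optimal basis can be found in $\tilde O(m)$ bit operations for arbitrary short discounting factors. The factor $\sqrt n$ arises at precision $k\approx\sqrt n$, where computing $k$ digits for all variables costs as much as traversing the clusters once for each of about $n/k$ terminals. A faster method at such intermediate precisions would lower the exponent. It would also be useful to reduce the dependence on $\log W$, which we have not optimized, and the additive term in Theorem 6.2.
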